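# Sharp Regularity Classes for Hamilton-Jacobi-Bellman Equations Solved at Almost Every Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the uniqueness theorems of Basco and Frankowska for infinite horizon Hamilton-Jacobi-Bellman equations with time-measurable data can be extended. Those theorems test the equation at every state $x\in\mathbb R^n$ in the constraint set and at almost every time. They require the epigraph of the solution, and in the Crandall-Lions formulation also its hypograph, to be absolutely continuous in time. We keep their hypotheses on the data. For the counterexamples we also assume that the value function is locally Lipschitz and that, on some initial interior cylinder, the growth and Lipschitz coefficients are bounded and two fixed distinct velocities are available.

By convex integration we construct a continuum of solutions vanishing at infinity, with gradient in any prescribed Orlicz class and with equi-absolutely continuous sections $W(\cdot,x)$. Hence no $W^{1,p}$ regularity with $p<\infty$ can replace the condition on the epigraph. If that condition is kept, then continuity and $W^{1,p}$ regularity can replace the condition on the hypograph exactly when $p>n+1$. We also show that the horizontal normals to an absolutely continuous epigraph need not be tested.

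## 1 Introduction

The viscosity solutions of Crandall and Lions [8] to the Hamilton-Jacobi-Bellman (H-J-B) equation

$$-\partial_tW+\mathscr H(t,x,-\nabla_xW)=0$$

are defined by one inequality on subdifferentials and one on superdifferentials. For convex Hamiltonians, Barron and Jensen [1] and Frankowska [12] replaced them by an equality on subdifferentials, which also makes sense for lower semicontinuous functions.

When $\mathscr H$ is only measurable in $t$, neither definition can be imposed at all times. Ishii [14] and Lions and Perthame [15] modified the test functions. Frankowska, Plaskacz, and Rzeżuchowski [13] instead discarded a null set of times and tested the equation on normals to the epigraph. Basco and Frankowska [3] extended this second approach to infinite horizon problems with state constraints, and Misztela and Plaskacz [17] expressed their hypotheses in terms of the Hamiltonian.

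Discarding a null set of times has a price. If $V$ is the value function and $\varphi$ is a Cantor function vanishing for large $t$, then $V+\varphi(t)$ is again a solution. The uniqueness theorems of [3, 13, 17] therefore assume that $t\rightsquigarrow\operatorname{epi}W(t,\cdot)$ is locally absolutely continuous. Continuous epigraphs of bounded variation are considered in [2], but $V+\varphi$ with $V=0$ shows that this class is too large in our setting. For data with one-sided limits at every time there is a different theory, see [4, 5].

The time derivative of $V+\varphi$ has a singular part, and one may hope that excluding singular parts is enough. One could ask, for example, that $W$ be a Sobolev function, or that every $W(\cdot,x)$ be absolutely continuous. Local Lipschitz continuity does suffice [3, Corollary 5.6].

Two further hypotheses appear in [3]. The formulation with subdifferentials alone [3, Corollary 5.3] includes an assumption on horizontal normals. The Crandall-Lions formulation [3, Proposition 5.1] requires an absolutely continuous hypograph as well.

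We examine these three hypotheses under the assumptions of [3] on the data. In the negative statements we assume in addition that $V$ is locally Lipschitz and that condition (C) of Section 3 holds. This condition asks for bounded coefficients and two distinct velocities on one small cylinder.

- **The epigraph.** Without the condition on the epigraph, uniqueness fails in $W^{1,p}$ for every $p<\infty$, and in every Orlicz-Sobolev class. It fails even if the functions $W(\cdot,x)$ are bounded in such a class uniformly in $x$ (Theorem 3.3).
- **The horizontal normals.** With the condition on the epigraph, subdifferentials alone characterize $V$ (Theorem 3.4).
- **The hypograph.** With the condition on the epigraph, the Crandall-Lions inequalities give uniqueness among continuous $W^{1,p}$ functions if $p>n+1$, but not if $p=n+1$ (Theorems 5.1 and 5.2).

The last counterexample is a Hölder function with Lipschitz epigraph on which the formulations of Crandall-Lions and Barron-Jensen, imposed at almost every time, disagree. Both counterexamples apply to $\partial_tW=|\nabla_xW|$ in every dimension.

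Convex integration is a classical source of Lipschitz functions that solve a Hamilton-Jacobi equation at almost every point [9]. Here the viscosity inequalities must hold at *every* $x$ for almost every $t$, and no Lipschitz counterexample exists. We alternate two perturbations of a strict subsolution. The first is the usual lamination, which moves the defect to a set of small volume. The second moves it to a small set of times. The second creates large derivatives, but only on the small set left by the first.

Concentration in time was used for the transport equation by Cheskidov and Luo [7]. The counterexample in Section 5 uses the classical spikes of small critical Sobolev norm [19], which Luiro [16] applied to infimal convolutions. We shape them so that the epigraph keeps a bounded speed. For other pathologies of non-Lipschitz viscosity solutions see [20], and for Sobolev regularity of viscosity solutions see [6].

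Section 2 fixes the notation. The main results are stated in Section 3 and proved in Section 4. Section 5 treats the hypograph, and one lemma used there is proved in the Appendix.

## 2 Preliminaries

We write $B(x,\rho)$ for a closed ball, $\mathbb B=B(0,1)$, and $\mu$ for the Lebesgue measure. Points of space-time are written $z=(t,x)$, and $Dw=(\partial_tw,\nabla w)$, where $\nabla=\nabla_x$.

For a set $E$ and $Z_0\in E$, let $T_E(Z_0)$ be the contingent cone, $T_E(Z_0)^-$ its negative polar, $T_E(Z_0)^+=-T_E(Z_0)^-$, and $N_E(Z_0)$ the limiting normal cone. Recall that

$$\pi\in T_E(Z_0)^-\iff\langle\pi,Z-Z_0\rangle\le o(|Z-Z_0|)\quad\text{for }Z\in E.\tag{1}$$

The Fréchet subdifferential and superdifferential are denoted by $\partial_-$ and $\partial_+$. In computing $\partial_-$, functions are extended by $+\infty$. We have $p\in\partial_-W(z)$ if and only if $(p,-1)\in T_{\operatorname{epi}W}(z,W(z))^-$. Every element of this cone has nonpositive last component, and it is called *horizontal* if that component is zero.

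**Definition 2.1.** Let $P:[0,\infty)\rightsquigarrow\mathbb R^{n+1}$ have nonempty closed values. For a compact set $E$, let $d_E(s,t)$ be the infimum of the $\beta>0$ such that $P(s)\cap E\subset P(t)+\beta\mathbb B$ and $P(t)\cap E\subset P(s)+\beta\mathbb B$. The map $P$ is *locally absolutely continuous* if, for all $E$, $T$, and $\varepsilon>0$, we have $\sum_id_E(s_i,t_i)<\varepsilon$ whenever the nonoverlapping intervals $[s_i,t_i]\subset[0,T]$ have small enough total length.

We say that $W$ *has an absolutely continuous epigraph* if $t\rightsquigarrow\operatorname{epi}W(t,\cdot)$ has this property, and similarly for the hypograph.

## 3 Main Results

Let $A\subset\mathbb R^n$ be nonempty and closed, and let $U:[0,\infty)\rightsquigarrow\mathbb R^m$ be measurable with nonempty closed values. The value function $V(t_0,x_0)$ is the infimum of $\int_{t_0}^\infty L(t,x(t),u(t))\,dt$ over the pairs satisfying

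$$x'=f(t,x,u),\quad u(t)\in U(t)\ \text{a.e.},\qquad x(t_0)=x_0,\qquad x([t_0,\infty))\subset A.$$

Put

$$H(t,x,p,q)=\sup_{u\in U(t)}\big(\langle f(t,x,u),p\rangle-qL(t,x,u)\big),\qquad\mathscr H(t,x,p)=H(t,x,p,1).$$

The following assumptions are those called (h)″, (OPC), and (B) in [3].

**(h)** The maps $f(\cdot,x,\cdot)$ and $L(\cdot,x,\cdot)$ are Lebesgue-Borel measurable, and $L\ge\phi(t)$ for some $\phi\in L^1(0,\infty)$. There are nonnegative $c,k,c_\partial\in L^1_{\rm loc}[0,\infty)$ such that, for a.e. $t$ and all $x,y\in\mathbb R^n$ and $u\in U(t)$:

- $|f(t,x,u)|+|L(t,x,u)|$ is at most $c(t)(1+|x|)$, and at most $c_\partial(t)$ if $x\in\partial A$;
- $|f(t,x,u)-f(t,y,u)|+|L(t,x,u)-L(t,y,u)|\le k(t)|x-y|$;
- the set $(f,L)(t,x,U(t))$ is closed, depends continuously on $x$, and becomes convex after adding $\{0\}\times[0,\infty)$.

Moreover, $\limsup_{t\to\infty}t^{-1}\int_0^t(c+k)<\infty$ and $\sup_{\mu(J)\le\sigma}\int_J(k+c_\partial)\to0$ as $\sigma\to0$.

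**(OPC)** There are $\eta_0,r_0>0$ and $M_0\ge0$ with the following property. For $y\in\partial A+\eta_0\mathbb B$, let $\mathcal N_y$ consist of the unit vectors in the cones $\overline{\rm co}\,N_A(x)$, $x\in\partial A\cap B(y,\eta_0)$. For a.e. $t$, every such $y$, and every $v\in f(t,y,U(t))$ with $\inf_{\nu\in\mathcal N_y}\langle\nu,v\rangle\le0$, some $w\in f(t,y,U(t))\cap B(v,M_0)$ satisfies $\langle\nu,w\rangle\ge r_0$ and $\langle\nu,w-v\rangle\ge r_0$ for all $\nu\in\mathcal N_y$.

**(B)** The domain of $V$ is nonempty. For some $T_0$, one function in $L^1(T_0,\infty)$ bounds $|L(t,x(t),u(t))|$ along all feasible pairs starting in $\operatorname{dom}V$ at a time $t_0\ge T_0$.

We call $W:[0,\infty)\times A\to\mathbb R\cup\{+\infty\}$ *admissible* if it is lower semicontinuous, $\operatorname{dom}V(t,\cdot)\subset\operatorname{dom}W(t,\cdot)\ne\emptyset$ for large $t$, and

$$\lim_{t\to\infty}\ \sup_{y\in\operatorname{dom}W(t,\cdot)}|W(t,y)|=0.$$

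For $\pi=(p_t,p_x,q)$ set $\mathcal E(z,\pi)=-p_t+H(t,x,-p_x,-q)$. At $z\in\operatorname{dom}W$ consider the conditions

$$\mathcal E(z,\pi)\ge0\quad\forall\,\pi\in T_{\operatorname{epi}W}(z,W(z))^-,\tag{2}$$

$$\mathcal E(z,\pi)\le0\quad\forall\,\pi\in T_{\operatorname{epi}W}(z,W(z))^-,\tag{3}$$

$$\mathcal E(z,\pi)\le0\quad\forall\,\pi\in T_{\operatorname{hypo}W}(z,W(z))^+.\tag{4}$$

**Definition 3.1.** The function $W$ is a *weak solution* if, for a.e. $t>0$, condition (2) holds for all $x\in\operatorname{dom}W(t,\cdot)$ and (3) holds for all such $x$ in $\operatorname{int}A$. A real-valued $W$ is a *C-L solution* if the same is true with (4) in place of (3).

**Theorem 3.2** (Basco and Frankowska [3, Theorem 3.3 and Proposition 5.1]). *Assume* (h) *and* (OPC), *and let $W$ be admissible.*

*(i) $W=V$ if and only if $W$ is a weak solution with an absolutely continuous epigraph.*

*(ii) If $W$ is real-valued and has an absolutely continuous hypograph, then $W=V$ if and only if $W$ is a C-L solution with an absolutely continuous epigraph.*

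*If* (B) *also holds, then $V$ is admissible.*

In particular, $V$ is the only possible locally Lipschitz admissible solution in either sense. Our counterexamples need one more assumption.

**(C)** There are $T>0$, a ball $B_0=B(x_0,\rho)\subset\operatorname{int}A$, and vectors $v_-\ne v_+$ such that $c$ and $k$ are essentially bounded on $[0,T]$, and $v_\pm\in f(t,x,U(t))$ for a.e. $t\in[0,T]$ and all $x\in B_0$.

We put $Q=[0,T]\times B_0$ and $\Sigma=([0,T]\times\partial B_0)\cup(\{T\}\times B_0)$. A *local modification* of $V$ is a continuous function $W:[0,\infty)\times A\to\mathbb R$ that differs from $V$ but equals $V$ outside $Q$ and near $\Sigma$. Such a function is admissible whenever $V$ is.

**Theorem 3.3.** *Assume* (h), (OPC), (B), (C), *and that $V$ is real-valued and locally Lipschitz. Let $\Theta:[0,\infty)\to[0,\infty)$ be any nondecreasing function. Then there is a continuum of local modifications $W\le V$ such that:*

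*(i) $W$ is both a weak solution and a C-L solution;*

*(ii) $W(\cdot,x)$ is absolutely continuous on $[0,T]$ for every $x\in B_0$, and*

$$\sup_{x\in B_0}\int_0^T\Theta(|\partial_tW(t,x)|)\,dt<\infty;$$

*(iii) $W\in W^{1,1}(\operatorname{int}Q)$ and $\int_Q\Theta(|DW|)\,dz<\infty$.*

The assumption on horizontal normals in [3, Corollary 5.3], on the other hand, can be deleted.

**Theorem 3.4.** *Assume* (h) *and* (OPC), *and let $W$ be admissible with an absolutely continuous epigraph. Then $W=V$ if and only if, for a.e. $t>0$ and all $x\in\operatorname{dom}W(t,\cdot)$,*

$$-p_t+\mathscr H(t,x,-p_x)\ge0\quad\forall\,(p_t,p_x)\in\partial_-W(t,x),\tag{5}$$

*with equality when $x\in\operatorname{int}A$.*

**Remarks 3.5.**

(i) The assumptions of Theorem 3.3 hold for $A=U(t)=\mathbb B$, $f=u$, and $L=0$. Then $V=0$ and the equation is $\partial_tW=|\nabla W|$. They also hold for $A=\mathbb R^n$, $f=u$, and $L=e^{-t}l(x)$, where $l$ is bounded and Lipschitz and $U$ is a fixed compact convex set with more than one point.

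(ii) The choice $\Theta(s)=e^s$ gives solutions that belong to $W^{1,p}$ for all $p<\infty$, and hence are Hölder continuous with every exponent below 1.

(iii) The supremum and the integral in Theorem 3.3-(ii) cannot be exchanged, even for $\Theta(s)=s$. Indeed, if the sections of a local modification are absolutely continuous and $|\partial_tW(t,x)|\le\gamma(t)$ on $Q$ with $\gamma\in L^1$, then its epigraph is absolutely continuous. By Theorem 3.2 it is not a weak solution.

## 4 Proofs

By (h), for a.e. $t$,

$$|H(t,x,p,q)-H(t,y,p',q')|\le k(t)|(p,q)|\,|x-y|+c(t)(1+|y|)\,|(p-p',q-q')|.\tag{6}$$

For every compact $E\subset\mathbb R^{2n+1}$, the map $t\mapsto H(t,\cdot)\in C(E)$ is locally Bochner integrable. We call $t>0$ *regular* if it is a Lebesgue point of all these maps and of $c$ and $k$. Almost every time is regular.

We say that $W$ is *monotone* in a region if $s\mapsto W(s,y(s))+\int^sL(\tau,y,u)\,d\tau$ is nondecreasing along every trajectory-control pair in that region. By dynamic programming, $V$ is monotone. The minimum of two monotone functions is monotone.

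**Lemma 4.1.** *Assume* (h). *Let $t$ be regular, $x\in\operatorname{int}A$, and let $W$ be real-valued near $z=(t,x)$.*

*(a) If $W$ is monotone near $z$, then (3) and (4) hold at $z$.*

*(b) Suppose that there are $h_j\to0+$, controls $u_j$, and points $y_j=x+\int_t^{t+h_j}f(s,x,u_j(s))\,ds+o(h_j)$ such that*

$$W(t+h_j,y_j)+\int_t^{t+h_j}L(s,x,u_j(s))\,ds\le W(z)+o(h_j).$$

*Then (2) holds at $z$.*

*Proof.* (a) Given $\pi=(p_t,p_x,q)$, choose a measurable control $u(s)$ attaining the supremum in $H(s,x,-p_x,-q)$. Let $y(\cdot)$ be its trajectory through $z$, and put

$$Z(s)=\Big(s,\ y(s),\ W(z)-\int_t^sL(\tau,y,u)\,d\tau\Big).$$

For $s$ near $t$, the point $Z(s)$ lies in $\operatorname{epi}W$ if $s<t$ and in $\operatorname{hypo}W$ if $s>t$. Since $t$ is regular, $|Z(s)-Z(t)|=O(|s-t|)$ and

$$\langle\pi,Z(s)-Z(t)\rangle=-(s-t)\,\mathcal E(z,\pi)+o(|s-t|).$$

Both claims follow from (1).

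(b) Let $\pi$ be a normal to the epigraph. By (1),

$$p_th_j+\int_t^{t+h_j}\big(\langle p_x,f(s,x,u_j)\rangle-qL(s,x,u_j)\big)\,ds\le o(h_j).$$

The integrand is at least $-H(s,x,-p_x,-q)$. Divide by $h_j$ and pass to the limit. □

Until the end of the proof of Theorem 3.3 we assume (h) and (C). After a rotation, $v_\pm=v\pm r\mathbf e_1$ with $r>0$. Let $M\ge1$ bound $k$ and $|f|+|L|$ on $Q$ for a.e. $t$. The function $K(t,x,p)=\mathscr H(t,x,-p)$ is convex in $p$. For a.e. $t\in[0,T]$ and all $x,y\in B_0$,

$$\begin{gathered}-\langle v,p\rangle+r|p_1|-M\le K(t,x,p)\le M(1+|p|),\\ |K(t,x,p)-K(t,y,p')|\le M(1+|p|)|x-y|+M|p-p'|.\end{gathered}\tag{7}$$

Consider functions $w(t,x)=\psi(t,x)+\int_0^te(s)\,ds$, with $\psi$ smooth near $Q$ and $e\in L^\infty(0,T)$. Define the *defect* of $w$ and its maximum by

$$\Delta_w=\partial_tw-K(t,x,\nabla w),\qquad d_w(t)=\max_{x\in B_0}\Delta_w(t,x).$$

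Let $\mathcal S$ be the set of those $w$ for which $\Delta_w$ is bounded below by a positive constant, for a.e. $t\in[0,T]$ and all $x\in B_0$.

Put $D'w=(\partial_tw+v_1\partial_1w,\ \partial_2w,\dots,\partial_nw)$. For $w\in\mathcal S$, (7) gives $r|\partial_1w|\le M+\partial_tw+\langle v,\nabla w\rangle$. Hence, with $C_0$ depending only on $v$, $r$, and $M$,

$$|Dw|\le C_0(1+|D'w|)\qquad\text{for all }w\in\mathcal S.\tag{8}$$

It is therefore enough to control $D'w$. Fix a convex strictly increasing function $Y:[0,\infty)\to[0,\infty)$ with $Y(0)=0$, and set

$$\|g\|_Y=\inf\Big\{\lambda>0:\int_0^TY(|g|/\lambda)\,dt\le1\Big\},\qquad\|w\|_*=\max_Q|w|+\sup_{x\in B_0}\|D'w(\cdot,x)\|_Y.$$

If $|g|\le C$, convexity gives $Y(|g|/\varepsilon)\le C^{-1}Y(C/\varepsilon)|g|$. Consequently,

$$|g|\le C\ \text{ and }\ \int_0^T|g|\,dt\le\frac{C}{Y(C/\varepsilon)}\quad\Longrightarrow\quad\|g\|_Y\le\varepsilon.\tag{9}$$

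The next lemma is the main step of the construction.

**Lemma 4.2.** *For every $w\in\mathcal S$ and $\varepsilon>0$ there is $\tilde w\in\mathcal S$ such that*

$$\|\tilde w-w\|_*\le\varepsilon,\qquad\mu\{t\in[0,T]:d_{\tilde w}(t)>\varepsilon\}\le\varepsilon.$$

*Proof.* Write $w=\psi+\int_0^te$, and choose $\sigma_0\in(0,1]$ with $\Delta_w\ge4\sigma_0$. Below, $C$ and $C_1$ depend only on the data and on $w$. Fix a smooth 1-periodic function $b$ such that $b'\ge-1$, with equality outside a set of measure at most $\varepsilon/(2T)$ in each period.

We use small positive parameters $\eta$, $\beta$, and $\sigma\le\sigma_0$, and a number $\nu\ne0$ with $|\nu-v_1|\le r/2$. After these we choose $\delta$, and then $\tau$. The constants in $O(\delta)$ and $O(\tau)$ may depend on all earlier choices.

*Step 1: smoothing the Hamiltonian.* Extend $K(t,x,p)-e(t)$ in $x$ by projection onto $B_0$, and in $t$ by reflection at $0$ and $T$. Convolve in $(t,x,p)$ with a smooth radial probability kernel of radius $\eta$. The result $K_\eta$ is smooth and convex in $p$. By (7) and Jensen's inequality,

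$$K_\eta(z,p)\ge-\langle v,p\rangle+r|p_1|-M-\|e\|_\infty.\tag{10}$$

For $z\in Q$, the number $K_\eta(z,\nabla\psi(z))$ is an average of values $K(z',p')-e(t')$ with $z'\in Q$, $|z'-z|\le\eta$, and $|p'-\nabla\psi(z)|\le\eta$. For a.e. $t'$ these values are at most $\partial_t\psi(z)-4\sigma_0+C\eta$. So, for small $\eta$,

$$\partial_t\psi-K_\eta(z,\nabla\psi)\ge3\sigma_0\quad\text{on }Q.$$

*Step 2: moving the defect to a set of small volume.* For $\xi\in\mathbb R$ put

$$g(z,\xi)=\partial_t\psi(z)-\nu\xi-K_\eta(z,\nabla\psi(z)+\xi\mathbf e_1).$$

This function is concave in $\xi$, and $g(z,0)\ge3\sigma$. By (10), $g(z,\xi)\le C-r|\xi|/2$. Thus $\{\xi:g(z,\xi)\ge2\sigma\}$ is an interval $[\xi_-(z),\xi_+(z)]$ with

$$-C_1\le\xi_-<0<\xi_+\le C_1.$$

By concavity, $\partial_\xi g\ne0$ at the endpoints, so $\xi_\pm$ are smooth near $Q$.

Let $\lambda=-\xi_-/(\xi_+-\xi_-)$. Consider the 1-periodic function of $\theta$ equal to $\xi_+(z)$ on $[0,\lambda(z))$ and to $\xi_-(z)$ on $[\lambda(z),1)$. Let $\hat\xi(z,\theta)$ be its mollification in $\theta$ with radius $\beta$. Then $\hat\xi$ is jointly smooth, has zero mean in $\theta$, and takes values in $[\xi_-,\xi_+]$. It equals an endpoint unless $\theta$ or $\theta-\lambda(z)$ is within $\beta$ of an integer. Define

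$$\theta_\delta(z)=\frac{x_1-\nu t}{\delta},\qquad\psi_1(z)=\psi(z)+\delta\int_0^{\theta_\delta(z)}\hat\xi(z,\theta)\,d\theta.$$

The primitive of $\hat\xi$ is periodic in $\theta$. Hence $\psi_1=\psi+O(\delta)$ and

$$D\psi_1=D\psi+\hat\xi(z,\theta_\delta)\,(-\nu,\mathbf e_1)+O(\delta).$$

It follows that $|D'(\psi_1-\psi)|\le C_1|\nu-v_1|+O(\delta)$ and

$$\Delta_1:=\partial_t\psi_1-K_\eta(z,\nabla\psi_1)=g(z,\hat\xi(z,\theta_\delta))+O(\delta).$$

For small $\delta$ we have $\sigma\le\Delta_1\le C$ on $Q$, and $\Delta_1\le3\sigma$ wherever $\hat\xi$ equals an endpoint.

Fix $x\in B_0$. Since $\nu\ne0$, for small $\delta$ both $\theta_\delta$ and $\theta_\delta-\lambda$ are monotone in $t$, with speed between $|\nu|/(2\delta)$ and $2|\nu|/\delta$. Each is within $\beta$ of an integer on a set of times of measure at most

$$\Big(\frac{2|\nu|T}{\delta}+2\Big)\frac{4\beta\delta}{|\nu|}\le9\beta T.$$

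The smallness required of $\delta$ does not depend on $x$. Therefore

$$\sup_{x\in B_0}\int_0^T\Delta_1(t,x)\,dt\le C(\sigma+\beta).\tag{11}$$

*Step 3: moving the defect to a small set of times.* Let $T/\tau$ be a large integer and put

$$\psi_2=\psi_1+\tau\,b(t/\tau)\,(\Delta_1-\sigma/2).$$

Then $\psi_2=\psi_1+O(\tau)$, $\nabla\psi_2=\nabla\psi_1+O(\tau)$, and

$$\Delta_2:=\partial_t\psi_2-K_\eta(z,\nabla\psi_2)=\frac\sigma2+\big(1+b'(t/\tau)\big)\Big(\Delta_1-\frac\sigma2\Big)+O(\tau).$$

For small $\tau$ we get $\Delta_2\ge\sigma/4$ on $Q$. Also $\max_x\Delta_2(t,x)\le\sigma$ outside a set of times of measure at most $\varepsilon/2$. Moreover,

$$|D'(\psi_2-\psi_1)|\le\|b'\|_\infty\Delta_1+O(\tau),\qquad|\nabla\psi_2|\le R:=\max_Q|\nabla\psi|+C_1+1.$$

*Step 4: returning to the measurable Hamiltonian.* Let

$$e_\eta(t)=\max\big\{|K(t,x,p)-e(t)-K_\eta(t,x,p)|:\ x\in B_0,\ |p|\le R\big\}.$$

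The radius $R$ does not depend on the parameters. So $e_\eta\le C$, and $\int_0^Te_\eta\to0$ as $\eta\to0$, by (7) and the $L^1$ convergence of mollifications of Bochner integrable maps. Put

$$\tilde w=\psi_2+\int_0^t(e+e_\eta)\,ds.$$

Then $\Delta_2\le\Delta_{\tilde w}\le\Delta_2+2e_\eta$, so $\tilde w\in\mathcal S$. If $\sigma\le\varepsilon/2$ and $\int_0^Te_\eta\le\varepsilon^2/8$, then $\mu\{d_{\tilde w}>\varepsilon\}\le\varepsilon$.

Finally, $|\tilde w-w|\le\int_0^Te_\eta+O(\delta)+O(\tau)$ and

$$|D'(\tilde w-w)|\le C_1|\nu-v_1|+\|b'\|_\infty\Delta_1+e_\eta+O(\delta)+O(\tau).$$

For small $\delta$ and $\tau$, the right side is bounded by a constant depending only on the data, $w$, and $b$. By (11), its integral in $t$ can be made arbitrarily small, uniformly in $x$. To do so, take $\eta$, $\sigma$, $\beta$, and $|\nu-v_1|$ small, then $\delta$, and then $\tau$. By (9) we can thus arrange that $\|\tilde w-w\|_*\le\varepsilon$. □

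**Proposition 4.3.** *Let $\Phi\in\mathcal S$ and $0<\varepsilon\le1$. There are $w_j\in\mathcal S$ with $\|w_j-\Phi\|_*\le\varepsilon$ that converge uniformly on $Q$ to a monotone function $\Psi$. This function satisfies (2) for a.e. $t\in(0,T)$ and all $x\in\operatorname{int}B_0$.*

*Proof.* Set $w_0=\Phi$ and $h_0=\varepsilon$. Given $w_{j-1}$ and $h_0,\dots,h_{j-1}$, obtain $w_j$ from Lemma 4.2 with tolerance $2^{-j}\min_{i<j}h_i$. Then $\mu\{d_{w_j}>2^{-j}\}\le2^{-j}$. Choose $h_j>0$ so small that:

- $(1+\max_Q|\nabla w_j|)\,h_j\le2^{-j}$;
- $\nabla w_j$ varies by at most $2^{-j}$ between points of $Q$ at distance at most $(1+M)h_j$;
- for all $t\in(0,T-h_j)$ outside a set of measure at most $2^{1-j}$,

$$\int_t^{t+h_j}d_{w_j}(s)\,ds\le2^{1-j}h_j.\tag{12}$$

The last requirement can be met because the averages of $d_{w_j}$ converge to $d_{w_j}$ in $L^1$.

We have $\|w_j-\Phi\|_*\le\varepsilon$, and the $w_j$ converge uniformly to a function $\Psi$ with

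$$|\Psi-w_j|\le2^{-j}h_j.\tag{13}$$

Each $w_j$ is monotone, since $\Delta_{w_j}\ge0$. Hence $\Psi$ is monotone.

By the Borel-Cantelli lemma, almost every $t\in(0,T)$ is regular and satisfies (12) for all large $j$. Fix such a $t$ and any $x\in\operatorname{int}B_0$. Put $p=\nabla w_j(t,x)$, and choose a measurable control $u_j$ with

$$-\langle f(s,x,u_j(s)),p\rangle-L(s,x,u_j(s))=K(s,x,p).$$

Let $y(s)=x+\int_t^sf(\tau,x,u_j(\tau))\,d\tau$. For large $j$ this curve stays in $B_0$ on $[t,t+h_j]$. By (7) and the choice of $h_j$, for a.e. $s$ in this interval,

$$\begin{aligned}\frac d{ds}w_j(s,y(s))&=\Delta_{w_j}(s,y)+K(s,y,\nabla w_j)+\langle\nabla w_j,y'\rangle\\&\le d_{w_j}(s)-L(s,x,u_j(s))+3M^22^{-j}.\end{aligned}$$

Integrating and using (12) and (13), we see that $\Psi$ satisfies the hypothesis of Lemma 4.1-(b) at $(t,x)$. □

*Proof of Theorem 3.3.* The function $\Theta_1(s)=s^2+\int_0^s\Theta(\tau+1)\,d\tau$ is convex and strictly increasing, and $\Theta\le\Theta(1)+\Theta_1$. So it is enough to prove the bounds for $\Theta_1$. Put

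$$\Phi(t,x)=V(0,x_0)-3+a_1|x-x_0|^2+a_2t.$$

Taking first $a_1$ and then $a_2$ large, we obtain $\Phi\in\mathcal S$ and $\Phi\ge V+2$ on $\Sigma$. By (8), there is $C_2$ such that $|Dw|\le C_2(1+|D'(w-\Phi)|)$ for all $w\in\mathcal S$.

Apply Proposition 4.3 with $\varepsilon=1$ and $Y(s)=\Theta_1(2C_2s)$. By convexity, for all $j$ and all $x\in B_0$,

$$\int_0^T\Theta_1(|Dw_j(t,x)|)\,dt\le\frac T2\,\Theta_1(2C_2)+\frac12.$$

Use weak compactness in $L^2$ and lower semicontinuity of convex integrals, first on $(0,T)$ for each fixed $x$ and then on $Q$. This shows that $\Psi$ satisfies (ii) and (iii).

For $\alpha\in[0,1]$, let $W=\min\{V,\Psi+\alpha\}$ on $Q$ and $W=V$ elsewhere. We have $\Psi+\alpha\ge V+1$ on $\Sigma$, and

$$W(0,x_0)=\Psi(0,x_0)+\alpha\le V(0,x_0)-1.$$

So these functions are distinct local modifications of $V$. They satisfy (ii) and (iii) because $V$ is Lipschitz on $Q$.

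The function $W$ is monotone near every point of $(0,\infty)\times\operatorname{int}A$. Lemma 4.1-(a) therefore gives (3) and (4) at all regular times.

It remains to check (2). By Theorem 3.2, $V$ satisfies (2) for a.e. $t$ and all $x\in A$. Near a point with $t>0$ outside $\operatorname{int}Q$, we have $W=V$. At a point of $\operatorname{int}Q$, the function $W$ touches $V$ or $\Psi+\alpha$ from below. Its epigraph then locally contains the epigraph of that function, so its normal cone is contained in the normal cone of that epigraph. Hence $W$ satisfies (2) for a.e. $t$ and all $x\in A$. □

We turn to horizontal normals. Rockafellar [18] showed that they are limits of nonhorizontal normals at nearby points. This does not suffice here, since the times of those points could all be exceptional. We tilt a test function on every time slice and integrate in time.

**Lemma 4.4.** *Assume* (h). *Let $W$ be lower semicontinuous with an absolutely continuous epigraph, and let $\mathcal O\subset\mathbb R^n$ be open. If (5) holds for a.e. $t$ and all $x\in\mathcal O\cap\operatorname{dom}W(t,\cdot)$, then so does (2). If the reverse inequality in (5) holds for a.e. $t$ and all such $x$, then so does (3).*

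*Proof.* Nonhorizontal normals are covered by positive homogeneity. Let $t$ be regular, $x\in\mathcal O$, $z_0=(t,x)$, and $a_0=W(z_0)<\infty$. Let $(p,0)\in T_{\operatorname{epi}W}(z_0,a_0)^-$, where $p=(p_t,p_x)$.

By (1), there is a nondecreasing $C^1$ function $\chi$ with $\chi(0)=\chi'(0)=0$ such that

$$\langle p,z-z_0\rangle\le\chi(|z-z_0|)+\chi(|a-a_0|)\qquad\text{for }(z,a)\in\operatorname{epi}W.$$

Since $a$ may be replaced by $\max\{a,a_0\}$, this remains true with $(a-a_0)_+$ in place of $|a-a_0|$. Add $s^2$ to $\chi(s)$ and put

$$\zeta(z,a)=-\langle p,z-z_0\rangle+\chi(|z-z_0|)+\chi((a-a_0)_+).$$

Then $\zeta$ is $C^1$, $\partial_a\zeta\ge0$, and the gradient of $\zeta$ at $(z_0,a_0)$ is $(-p,0)$. On $\operatorname{epi}W$ the function $\zeta$ is nonnegative and vanishes only at $(z_0,a_0)$.

Fix a small $\varrho>0$ with $B(x,\varrho)\subset\mathcal O$. Let $E=B((x,a_0),\varrho)$, and define

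$$g_\varepsilon(s)=\min\{\zeta(s,y,a)+\varepsilon a:\ (y,a)\in E\cap\operatorname{epi}W(s,\cdot)\}.$$

The set $\operatorname{epi}W$ is closed, and the distance from $(x,a_0)$ to $\operatorname{epi}W(s,\cdot)$ tends to $0$ as $s\to t$. So there is $h_0\in(0,\varrho)$ such that, for $|s-t|\le h_0$ and $0\le\varepsilon\le h_0$, minimizers exist and all lie within $\varrho/2$ of $(x,a_0)$. In this range, if $d_E(s,s')<\varrho/2$, then

$$|g_\varepsilon(s)-g_\varepsilon(s')|\le C\big(|s-s'|+d_E(s,s')\big).$$

Thus $g_\varepsilon$ is absolutely continuous.

Let $\varepsilon>0$, let $g_\varepsilon$ be differentiable at $s\in(t-h_0,t+h_0)$, and let $(y,a)$ be a minimizer at time $s$. The function $\zeta(s',y',a')+\varepsilon a'-g_\varepsilon(s')$ has a local minimum on $\operatorname{epi}W$ at $(s,y,a)$. Therefore

$$\big(g_\varepsilon'(s)-\partial_t\zeta,\ -\nabla\zeta,\ -\partial_a\zeta-\varepsilon\big)\in T_{\operatorname{epi}W}(s,y,a)^-.$$

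The last component is negative, so $a=W(s,y)$ and this normal is not horizontal. If (5) holds, then by (6), for a.e. $s$,

$$\begin{aligned}g_\varepsilon'(s)&\le\partial_t\zeta+H(s,y,\nabla\zeta,\partial_a\zeta+\varepsilon)\\&\le-p_t+H(s,x,-p_x,0)+\gamma(\varrho)\big(1+c(s)+k(s)\big),\end{aligned}$$

where $\gamma(\varrho)\to0$ as $\varrho\to0$. Integrate over $[t,t+h]$ and let $\varepsilon\to0$. The left side tends to $g_0(t+h)-g_0(t)\ge0$. Divide by $h$, and let $h\to0$ and then $\varrho\to0$. This gives $-p_t+H(t,x,-p_x,0)\ge0$.

If the reverse of (5) holds, we get the corresponding lower bound on $g_\varepsilon'$, with $-\gamma$ in place of $\gamma$. We then integrate over $[t-h,t]$ and use $g_0(t)-g_0(t-h)\le0$. □

*Proof of Theorem 3.4.* Necessity is contained in Theorem 3.2. For sufficiency, apply the first part of Lemma 4.4 with $\mathcal O=\mathbb R^n$ and the second with $\mathcal O=\operatorname{int}A$. Then $W$ is a weak solution, and Theorem 3.2 gives $W=V$. □

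## 5 Solutions in the Crandall-Lions Sense

We now keep the condition on the epigraph and ask which Sobolev regularity can replace the condition on the hypograph in Theorem 3.2-(ii).

**Theorem 5.1.** *Assume* (h) *and* (OPC), *and let $W$ be admissible with an absolutely continuous epigraph. Suppose that on $(0,\infty)\times\operatorname{int}A$ the function $W$ is real-valued, continuous, and of class $W^{1,p}_{\rm loc}$ for some $p>n+1$. Suppose also that, for a.e. $t$, (5) holds for all $x\in\operatorname{dom}W(t,\cdot)$ and*

$$-p_t+\mathscr H(t,x,-p_x)\le0\qquad\forall\,x\in\operatorname{int}A,\quad\forall\,(p_t,p_x)\in\partial_+W(t,x).$$

*Then $W=V$.*

Every C-L solution satisfies these two inequalities.

*Proof.* Lemma 4.4 gives (2). By Lemma 4.1-(a) and Theorem 3.2, it remains to show that $W$ is monotone in $(0,\infty)\times\operatorname{int}A$.

Since $p>n+1$, the function $W$ is differentiable a.e. in this region, and its differential agrees with its weak gradient [11]. Fix a trajectory-control pair $(y,u)$ in the region, on a compact time interval. Put $F(t,x)=f(t,x,u(t))$ and $\ell(t,x)=L(t,x,u(t))$. Then

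$$\partial_tW+\langle F,\nabla W\rangle+\ell\ge0\quad\text{a.e.}\tag{14}$$

We use the commutator argument of [10]. Let $W_\delta$ be the convolution of $W$ in $x$ with a standard mollifier $\kappa_\delta$. For a.e. $t$ and all $x$ near $y(t)$,

$$\partial_tW_\delta+\langle F,\nabla W_\delta\rangle+\ell\ge\int\langle F(t,x)-F(t,x'),\nabla W(t,x')\rangle\,\kappa_\delta(x-x')\,dx'-k(t)\delta.$$

Replace $W(t,x')$ by $W(t,x')-W(t,x)$ and integrate by parts. This bounds the absolute value of the integral by

$$Ck(t)\max_{|x'-x|\le\delta}|W(t,x')-W(t,x)|.$$

The gradient $\nabla W_\delta$ is continuous, and $\partial_tW_\delta$ is continuous in $x$ and integrably bounded in $t$. So the chain rule applies along $y(\cdot)$. Integrating and letting $\delta\to0$ proves monotonicity. □

The exponent is optimal, even for functions whose modulus of continuity is arbitrarily close to Lipschitz.

**Theorem 5.2.** *Assume* (h), (OPC), (B), (C), *and that $V$ is real-valued and locally Lipschitz. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(s)/s\to\infty$ as $s\to0$. Then there is a continuum of local modifications $W\ge V$ such that:*

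*(i) $W$ is a C-L solution;*

*(ii) $t\rightsquigarrow\operatorname{epi}W(t,\cdot)$ is locally Lipschitz, and hence locally absolutely continuous;*

*(iii) $W\in W^{1,n+1}(\operatorname{int}Q)$, and $|W(z)-W(z')|\le C\omega(|z-z'|)$ for distinct $z,z'\in Q$.*

By Theorem 3.2, none of these functions is a weak solution. The construction rests on the following lemma, which is proved in the Appendix.

**Lemma 5.3.** *Let $\Omega\subset\mathbb R^{n+1}$ be bounded and open, $v\in\mathbb R^n$, $0<\sigma<1$, and let $\omega$ be as above. There is a continuous function $S\ge0$ in $W^{1,n+1}(\mathbb R^{n+1})$, vanishing outside $\Omega$, with $|S(z)-S(z')|\le\omega(|z-z'|)$ for $z\neq z'$, and with the following properties.*

*(a) For all $(t,x)$ and $h\in\mathbb R$ there is $\xi$ with $|\xi|\le\sigma|h|$ and*

$$S(t+h,\ x+hv+\xi\mathbf e_1)\le S(t,x)+\sigma|h|.$$

*(b) For a.e. $t$, all $x$ with $z=(t,x)\in\Omega$, and all $\zeta\in\mathbb R^{n+1}$, there are $h_j\to0+$ and $\zeta_j\to\zeta$ such that*

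$$\frac{S(z+h_j\zeta_j)-S(z)}{h_j}\to+\infty.$$

*Proof of Theorem 5.2.* Let $v$, $r$, and $M$ be as in Section 4. For $\alpha\in(0,1]$ put

$$\Phi(t,x)=V(0,x_0)+\alpha-a_1|x-x_0|^2-a_2t.$$

Take first $a_1$ and then $a_2$ so large that $\Phi<V$ on $\Sigma$, and that along every curve $(s,y(s))$ in $Q$ with $|y'|\le M$,

$$\frac d{ds}\Phi\le-M-1,\qquad\frac d{ds}(\Phi-V)\le0.\tag{15}$$

Let $W_0=\max\{V,\Phi\}$ on $Q$ and $W_0=V$ elsewhere. This function is locally Lipschitz. Apply Lemma 5.3 with $\Omega=\{z\in\operatorname{int}Q:\Phi(z)>V(z)\}$ and $\sigma<\min\{r,1\}$, and set $W=W_0+S$. Since $W(0,x_0)=V(0,x_0)+\alpha$, we obtain distinct local modifications of $V$. They satisfy (iii).

To prove (ii), let $(t,x)$ range over a compact subset of $[0,\infty)\times A$, and let $|h|$ be small with $t+h\ge0$. If $x\in B_0$, let $y=x+hv+\xi\mathbf e_1$ be given by (a). Then $y\in A$, since $B_0\subset\operatorname{int}A$. If $x\notin B_0$, let $y=x$. In both cases

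$$|y-x|\le C|h|,\qquad W(t+h,y)\le W(t,x)+C|h|.$$

As $h$ may have either sign, $d_E(t,t+h)=O(|h|)$ locally uniformly in $t$, for every compact $E$.

To prove (i), fix a regular time $t$ at which (b) holds and at which $V$ satisfies (2) for all $x\in A$.

Suppose first that $z=(t,x)\in\Omega$. Near $z$ we have $W=\Phi+S$. By (b), $T_{\operatorname{hypo}W}(z,W(z))=\mathbb R^{n+2}$, so (4) holds. For small $h>0$, take $\xi$ from (a) and put $v_h=v+(\xi/h)\mathbf e_1\in[v_-,v_+]$. The velocity sets are convex, so there is a control $u$ with $f(s,x,u(s))=v_h$ a.e. By (15),

$$W(t+h,x+hv_h)\le W(z)-Mh\le W(z)-\int_t^{t+h}L(s,x,u(s))\,ds.$$

Lemma 4.1-(b) gives (2).

Suppose next that $z\notin\Omega$. Then $W(z)=V(z)$, while $W\ge V$ everywhere. If $x\in\operatorname{int}A$, then $V$ satisfies (4) by Lemma 4.1-(a). So does $W$, whose hypograph is larger.

It remains to check (2) at such points. If $z\notin\operatorname{int}Q$, then $W=V$ near $z$ and (2) holds. If $z\in\operatorname{int}Q$, take an optimal pair at $z$, which exists by [3, Proposition 4.4]. By (15), we have $\Phi\le V$ along it for a short time, so $W=V$ there. Dynamic programming and Lemma 4.1-(b) give (2). □

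**Remark 5.4.** Some choice of velocities is needed in Theorem 3.3. Assume (h), let $A=\mathbb R^n$, and let $f$ be independent of $u$. Let $W$ be a continuous admissible weak or C-L solution in $W^{1,p}_{\rm loc}$, with $p>n+1$. Then (14) holds with equality for $F=f$ and $\ell=\min_uL$. Apply the commutator argument to $(W,\ell)$ and to $(-W,-\ell)$. It shows that $W+\int\ell$ is constant along trajectories, so $W=V$. No condition on the epigraph is used.

## Appendix

*Proof of Lemma 5.3.* Put $N=n+1$. The change of variables $(t,x)\mapsto(t,x-tv)$, together with a rescaling of the argument of $\omega$, reduces the proof to $v=0$.

We construct continuous functions $0=S_0\le S_1\le\cdots$ with compact support in $\Omega$. Each $S_j$ is affine on the components of the complement of finitely many hyperplanes, and satisfies (a) with $\sigma_j=(1-2^{-j})\sigma$ in place of $\sigma$. Put $\delta_0=1$. Suppose that $S_{j-1}$ is given, with Lipschitz constant $\Lambda\ge1$, and let $\kappa=2^{-j}\sigma/\Lambda$.

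*Positions of the spikes.* Tile $\mathbb R^N$ by a lattice of cubes of side $\delta=\delta_j$, to be chosen last. Divide each cube into $l^N$ equal subcubes. A hyperplane meets at most $C_Nl^{N-1}$ of them. So we may fix $l$, independently of $\delta$, such that each cube has a closed subcube meeting none of the hyperplanes of $S_{j-1}$. For each cube contained in $\Omega$, choose such a subcube and let $z_i$ be its center.

Property (a), used with both signs of $h$, gives $|\partial_tS_{j-1}|\le\sigma_{j-1}(1+|\partial_1S_{j-1}|)$ on this subcube. Hence there is $\gamma_i$ such that, on the subcube,

$$|\gamma_i|\le\sigma_{j-1},\qquad|\partial_tS_{j-1}+\gamma_i\partial_1S_{j-1}|\le\sigma_{j-1}.\tag{16}$$

*Shape of the spikes.* The norms

$$G_i(t,x)=\kappa|t|+|x_1-\gamma_it|+|x_2|+\dots+|x_n|$$

are equivalent to the Euclidean norm, with constants depending only on $\kappa$ and $N$. Fix $\varrho>0$, independent of $i$ and $\delta$, such that $\{G_i\le\varrho\}\subset B(0,2^{-j-1}/l)$.

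For an integer $J$, define a continuous function $\vartheta$ on $[0,\infty)$ as follows. It equals $j^2\Lambda$ on $[0,2^{-J}\varrho]$ and $0$ on $[\varrho,\infty)$. On each of the $J$ dyadic intervals in between, it decreases linearly by $j^2\Lambda/J$. Set

$$S_j(z)=S_{j-1}(z)+\sum_i\delta\,\vartheta\big(G_i(z-z_i)/\delta\big).$$

Each spike is piecewise affine and is supported in the interior of its subcube. There are at most $\mu(\Omega)\delta^{-N}$ spikes. Hence, with $C$ independent of $J$ and $\delta$,

$$\int|D(S_j-S_{j-1})|^N\,dz\le C\int_0^\varrho|\vartheta'(s)|^Ns^{N-1}\,ds\le CJ^{1-N}.$$

Since $N\ge2$, we may fix $J$ so that $\|D(S_j-S_{j-1})\|_{L^N}\le2^{-j}$.

The function $S_j-S_{j-1}$ is bounded by $j^2\Lambda\delta$, and it has a Lipschitz constant independent of $\delta$. Since $\omega(s)/s\to\infty$, for small $\delta$ it has modulus $2^{-j}\omega$. We also require

$$j^2\Lambda\,\delta_j\le2^{-j}\delta_{j-1}.\tag{17}$$

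*Property (a) for $S_j$.* Let $z$ belong to the support of the $i$-th spike, and write $z-z_i=(t',x')$. Let $\varsigma\in\{-1,1\}$ be the sign of $x_1'-\gamma_it'$, with either choice allowed at zero. For small $h$ of either sign put

$$z_h=z+\big(h,\ (\gamma_ih+\varsigma\kappa|h|)\,\mathbf e_1\big).$$

From $z$ to $z_h$, the first term of $G_i$ decreases by at most $\kappa|h|$ and the second increases by exactly $\kappa|h|$. So the spike does not increase. By (16),

$$S_j(z_h)-S_j(z)\le(\sigma_{j-1}+\Lambda\kappa)|h|=\sigma_j|h|,$$

and the spatial displacement is at most $\sigma_j|h|$. Near any point outside the supports of the spikes, $S_j=S_{j-1}$.

Thus (a) holds with $\sigma_j$ at every point, for all sufficiently small $|h|$. For a fixed starting point, the set of $h\ge0$ for which (a) holds is closed. By concatenation it contains a right neighborhood of each of its points, so it is $[0,\infty)$. The case $h\le0$ is the same. This completes the induction.

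*The limit.* By (17), the $S_j$ converge uniformly to a function $S$ with $0\le S-S_j\le\delta_j$. This function belongs to $W^{1,N}$, has modulus $\omega$, and vanishes outside $\Omega$. It satisfies (a) by compactness.

To prove (b), let $E_j$ be the projection onto the time axis of the supports of the spikes of stage $j$. The times of their centers lie in an arithmetic progression of step $\delta_j/l$. Each support projects into the interval of length $2^{-j}\delta_j/l$ around such a time. Hence $\mu(E_j)\le2^{-j}\operatorname{diam}\Omega$, and almost every $t$ lies outside $E_j$ for all large $j$.

Fix such a $t$, a point $z=(t,x)\in\Omega$, and $\zeta\in\mathbb R^N$. Put $h_j=j\delta_j$, which tends to $0$ by (17). For large $j$, a cube of stage $j$ containing $z+h_j\zeta$ lies in $\Omega$. Write the center of its spike as $z+h_j\zeta_j$, so that $|\zeta_j-\zeta|\le\sqrt N/j$. Since $t\notin E_j$, we have $S(z)\le S_{j-1}(z)+\delta_j$. With $\Lambda\ge1$ the constant of stage $j$, it follows that

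$$S(z+h_j\zeta_j)-S(z)\ge j^2\Lambda\delta_j-\Lambda h_j|\zeta_j|-\delta_j\ge\Lambda h_j\big(j-|\zeta_j|-1\big).$$

Dividing by $h_j$ and letting $j\to\infty$ proves (b). □

## References

[1] E. N. Barron and R. Jensen. Semicontinuous viscosity solutions for Hamilton-Jacobi equations with convex Hamiltonians. *Comm. Partial Differential Equations*, 15(12):1713–1742, 1990.

[2] V. Basco. Weak epigraphical solutions to Hamilton-Jacobi-Bellman equations on infinite horizon. arXiv:2208.08720, 2022.

[3] V. Basco and H. Frankowska. Hamilton-Jacobi-Bellman equations with time-measurable data and infinite horizon. *NoDEA Nonlinear Differential Equations Appl.*, 26, 2019. Statements are numbered as in the version of July 28, 2018.

[4] J. Bernis and P. Bettiol. Solutions to the Hamilton-Jacobi equation for Bolza problems with discontinuous time dependent data. *ESAIM Control Optim. Calc. Var.*, 26:66, 2020.

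[5] P. Bettiol and R. B. Vinter. The Hamilton Jacobi equation for optimal control problems with discontinuous time dependence. *SIAM J. Control Optim.*, 55, 2017.

[6] P. Cardaliaguet, A. Porretta, and D. Tonon. Sobolev regularity for the first order Hamilton-Jacobi equation. arXiv:1411.0227, 2014.

[7] A. Cheskidov and X. Luo. Nonuniqueness of weak solutions for the transport equation at critical space regularity. *Ann. PDE*, 7, 2021.

[8] M. G. Crandall and P.-L. Lions. Viscosity solutions of Hamilton-Jacobi equations. *Trans. Amer. Math. Soc.*, 277(1):1–42, 1983.

[9] B. Dacorogna and P. Marcellini. *Implicit partial differential equations*. Birkhäuser, Boston, 1999.

[10] R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.*, 98:511–547, 1989.

[11] L. C. Evans and R. F. Gariepy. *Measure theory and fine properties of functions*. CRC Press, Boca Raton, 1992.

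[12] H. Frankowska. Lower semicontinuous solutions of Hamilton-Jacobi-Bellman equations. *SIAM J. Control Optim.*, 31(1):257–272, 1993.

[13] H. Frankowska, S. Plaskacz, and T. Rzeżuchowski. Measurable viability theorems and the Hamilton-Jacobi-Bellman equation. *J. Differential Equations*, 116(2):265–305, 1995.

[14] H. Ishii. Hamilton-Jacobi equations with discontinuous Hamiltonians on arbitrary open sets. *Bull. Fac. Sci. Engrg. Chuo Univ.*, 28:33–77, 1985.

[15] P.-L. Lions and B. Perthame. Remarks on Hamilton-Jacobi equations with measurable time-dependent Hamiltonians. *Nonlinear Anal.*, 11(5):613–621, 1987.

[16] H. Luiro. On the Hamilton-Jacobi equation and infimal convolution in the framework of Sobolev-functions. arXiv:1208.3959, 2012.

[17] A. Misztela and S. Plaskacz. Stable representations of Hamilton-Jacobi-Bellman equations with infinite horizon. arXiv:2602.14156, 2026.

[18] R. T. Rockafellar. Proximal subgradients, marginal values, and augmented Lagrangians in nonconvex optimization. *Math. Oper. Res.*, 6(3):424–436, 1981.

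[19] J. Serrin. On the differentiability of functions of several variables. *Arch. Rational Mech. Anal.*, 7:359–372, 1961.

[20] H. V. Tran and Y. Yu. Pathological viscosity solutions of Hamilton-Jacobi equations. arXiv:2610.05736, 2026.
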